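# Almost convex optimal control problems with Borel data and a time weight

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that an almost convex Lagrange optimal control problem has a true solution whenever it has a relaxed one, requiring only Borel measurability of its autonomous dynamics, control constraints and nonnegative running cost. The cost may carry a positive $C^1$ time weight, provided that the weight is exponential, or that it is log-concave and zero velocity is cheapest. For continuous superlinear lagrangians and $C^2$ weights we prove a converse. If existence is required for all boundary data and all perturbations in a specified class, then almost convexity is necessary, and so is the corresponding condition on the weight, unless the lagrangian is convex.

**Key–Words:** Optimal control, almost convexity, relaxation, discounting, DuBois-Reymond condition

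## 1 Introduction

When a control problem lacks convexity, its minimizing sequences may oscillate faster and faster, and their limits may solve only a convexified problem. A basic question of existence theory is when such a limit can be replaced, at no extra cost, by a genuine trajectory. See [8], [10] for background.

We study this question for the problem $(\mathcal{OCP})$ of minimizing

$$J(x,u):=\int_a^b\omega(t)\,f_0(x(t),u(t))\,dt\tag{1}$$

over the admissible pairs. These consist of an arc $x(\cdot)$ in

$$\mathcal X:=\{x\in W^{1,1}([a,b],\mathbb R^n):\ x(a)=A,\ x(b)=B,\ x([a,b])\subset\Omega\}$$

and a measurable control $u:[a,b]\to\mathbb R^m$ such that

$$u(t)\in U(x(t)),\qquad x'(t)=f(x(t),u(t))\qquad\text{a.e.}\tag{2}$$

Here $a<b$, $f_0\ge0$, and $\omega$ is a positive $C^1$ weight, such as a discount factor or a survival probability. With $\inf\emptyset=\infty$, put

$$L(s,v):=\inf\{f_0(s,u):\ s\in\Omega,\ u\in U(s),\ f(s,u)=v\},\tag{3}$$

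and let $L^{**}(s,\cdot)$ be the bipolar of $L(s,\cdot)$. A *true solution* is an admissible pair minimizing $J$, with finite cost. A *relaxed solution* is a minimizer on $\mathcal X$, with finite cost, of

$$I_c(x):=\int_a^b\omega(t)\,L^{**}(x(t),x'(t))\,dt.$$

Every admissible pair satisfies $I_c(x)\le J(x,u)$.

The closest earlier result is due to Carlota and Chá [3, Th. 9]. It builds on the almost convexity of Cellina and Ornelas [7] and of Carlota and Ornelas [4], and yields a true solution from a relaxed one. Besides almost convexity, it requires $\omega\equiv1$, continuous control-affine dynamics, several closedness and lower semicontinuity (lsc) hypotheses, and $L(\cdot,0)$ lsc. In [3, Th. 11] the last requirement is traded for a hypothesis on the relaxed solution itself.

Other non-convex existence results rest on assumptions of a different kind: concavity in the state [6], [16], a scalar state [11], [13], superlinear growth together with further conditions [18], or differentiability in the state together with structural or Palais–Smale conditions [14], [9].

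We improve [3, Th. 9] in three ways.

- For $\omega\equiv1$, all its hypotheses on the data other than almost convexity and $f_0\ge0$ are replaced by Borel measurability. The dynamics need not be control-affine, and almost convexity is needed only along the relaxed solution.
- The cost may depend on time. The conclusion holds for exponential $\omega$. It also holds for log-concave $\omega$ if $L^{**}(s,\cdot)$ is minimal at $0$ for every $s$ (Theorem 10).
- For continuous superlinear $L$ and $C^2$ weights, we determine all pairs $(L,\omega)$ for which minimizers exist for all boundary data on all subintervals, all closed convex state constraints and all added terms $g(x)+\langle q,x'\rangle$ with $g\ge0$ continuous. Either $L$ is convex in the velocity, or $L$ is almost convex and $\omega$ is exponential. If $L^{**}(s,\cdot)$ is minimal at $0$ and only $q=0$ is allowed, "exponential" becomes "log-concave" (Theorem 13).

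To our knowledge these results are new. As in [3], existence of a relaxed solution is a hypothesis when no growth condition is imposed.

The existence proof has three steps.

**Step 1.** Along a relaxed solution, select a slow and a fast control which move the state in the same direction. Their costs determine an affine function of the speed.

**Step 2.** Show that, wherever the two speeds differ, the intercept of this function agrees a.e. with a solution of a linear differential equation.

**Step 3.** Run through the same path using only these controls, and compute the change in cost exactly. It vanishes for exponential weights and is nonpositive in the log-concave case.

Reparametrizing a relaxed solution, with a stop at one point, is an idea from [7], [15], [4]. Step 2 is a DuBois-Reymond condition obtained by variations of time. For such conditions with irregular data see [1], [5], [2], and for their use in scalar non-convex problems see [13]. We prove the version we need. In Step 3, log-concavity plays a role similar to that of concavity in [6], and the integration by parts is familiar from problems linear in the velocity [17].

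Section 2 shows that almost convexity is necessary in the calculus of variations. Section 3 contains our hypotheses and Steps 1 and 2. The main theorems are proved in section 4 and illustrated in section 5.

## 2 The Lagrange problem of the calculus of variations

The following is a pointwise form of the notion introduced in [4].

**Definition 1** *A function $L:\mathbb R^n\times\mathbb R^n\to[0,\infty]$ is almost convex at $(s,v)$ if either $L^{**}(s,v)=L(s,v)$, or there are $0\le\lambda<1<\Lambda$ such that*

$$L^{**}(s,v)=(1-\alpha)L(s,\lambda v)+\alpha L(s,\Lambda v),\qquad\alpha:=\frac{1-\lambda}{\Lambda-\lambda}.\tag{4}$$

*It is almost convex if this holds at every $(s,v)$.*

At $v=0$ the definition means $L^{**}(s,0)=L(s,0)$. A convex function which lies below an affine function on an interval, and touches it at an interior point, coincides with it there. So if (4) holds with finite values, then $\sigma\mapsto L^{**}(s,\sigma v)$ is affine on $[\lambda,\Lambda]$.

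We call $L$ *superlinear* if $L(s,v)\ge\Theta(|v|)$ for all $(s,v)$, where $\Theta\ge0$ and $\Theta(r)/r\to\infty$ as $r\to\infty$. The next result is classical.

**Proposition 2** *(See [10, Ch. VIII], [8].) If $L:\mathbb R^n\times\mathbb R^n\to[0,\infty]$ is lsc and superlinear, then so is $L^{**}$. If moreover $\Omega$ is closed and $\inf_{\mathcal X}I_c<\infty$, then $I_c$ has a minimizer on $\mathcal X$.*

If $L$ is also finite and continuous, then $L^{**}(s,v)$ is the infimum of $\sum\alpha_iL(s,v+w_i)$ over finite convex combinations with $\sum\alpha_iw_i=0$. Hence $L^{**}$ is upper semicontinuous as well, and so continuous.

We now show that a continuous potential can hold minimizers exactly on a given closed set for most of the time.

**Proposition 3** *Let $F:C([a,b],\mathbb R^n)\to[0,\infty]$ have compact sublevel sets, let $\Gamma\subset\mathbb R^n$ be closed, and let $F(x_0)<\infty$ for some $x_0$ with values in $\Gamma$. For every $\eta>0$ there is a bounded continuous $g\ge0$, vanishing on $\Gamma$, such that each minimizer $z$ of $F(z)+\int_a^b\omega\,g(z)\,dt$ satisfies*

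$$\int_{\{t:\,z(t)\notin\Gamma\}}\omega\,dt\le\eta.$$

**Proof:** Let $\chi$ be the characteristic function of $\mathbb R^n\setminus\Gamma$, and let $\chi_r:=\min\{1,\operatorname{dist}(\cdot,\Gamma)/r\}$. Then $\chi_r\uparrow\chi$ as $r\downarrow0$. For bounded lsc $G\ge0$ put

$$V(G):=\min_z\Big\{F(z)+\int_a^b\omega\,G(z)\,dt\Big\}.$$

If $G_j\uparrow G$, then $V(G_j)\uparrow V(G)$. Indeed, minimizers for $G_j$ have a cluster point $z$, and lower semicontinuity gives $F(z)+\int\omega\,G_i(z)\le\lim_jV(G_j)$ for each $i$. Also, $h\mapsto V(G+h\chi)$ is concave on $[0,\infty)$, being an infimum of affine functions.

Fix $h_0>F(x_0)/\eta$ and set $h_k:=2^{-k}h_0$. We choose $r_k\downarrow0$ inductively so that $g_k:=\sum_{j<k}h_j\chi_{r_j}$ satisfies

$$V(g_k+2h_k\chi)-V(g_k+h_k\chi)<\eta h_k,\tag{5}$$

$$V(g_k+2h_k\chi)-V(g_k+h_k\chi_{r_k})<\eta h_k.\tag{6}$$

For $k=0$ the left side of (5) is at most $F(x_0)$, so (5) holds. Suppose (5) holds for $k$. Then (6) holds for all small $r_k$. As $r_k\downarrow0$, the left side of (5) for $k+1$ tends to

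$$V(g_k+2h_k\chi)-V(g_k+\tfrac32h_k\chi).$$

By concavity this is at most half the left side of (5) for $k$, hence less than $\eta h_{k+1}$. So every sufficiently small $r_k$ completes the inductive step.

Let $g:=\sum_{j\ge0}h_j\chi_{r_j}$. The series converges uniformly, and

$$g_k+2h_k\chi_{r_k}\le g\le g_k+2h_k\chi.$$

A minimizer $z$ for $g$ therefore satisfies

$$V(g_k+h_k\chi_{r_k})+h_k\int_a^b\omega\,\chi_{r_k}(z)\,dt\le V(g)\le V(g_k+2h_k\chi).$$

By (6), $\int\omega\,\chi_{r_k}(z)\,dt<\eta$. Now let $k\to\infty$. □

**Proposition 4** *Let $L:\mathbb R^n\times\mathbb R^n\to[0,\infty)$ be continuous and superlinear, but not almost convex. Then there are $\varepsilon\in(0,b-a]$, fixed endpoints and a bounded continuous $g\ge0$ for which*

$$\int_a^{a+\varepsilon}\omega(t)\,[L(x,x')+g(x)]\,dt$$

*has no minimizer among the $W^{1,1}$ arcs with these endpoints.*

**Proof:** We first find $(s_0,v_0)$ and an affine $\psi:\mathbb R^n\to\mathbb R$ such that

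$$\psi\le L(s_0,\cdot)\ \text{ on }\mathbb Rv_0,\qquad\psi(v_0)>\mu:=L^{**}(s_0,v_0).\tag{7}$$

If $L^{**}(s_0,0)<L(s_0,0)$ for some $s_0$, take $v_0=0$ and $\psi\equiv L(s_0,0)$.

Otherwise take a point $(s_0,v_0)$ where almost convexity fails. Then $v_0\ne0$, the function $p(\sigma):=L(s_0,\sigma v_0)$ is continuous and superlinear on $\mathbb R$, and $p^{**}(1)\ge\mu$. Suppose $p^{**}(1)=\mu$. Since $p(1)>\mu$, the point $(1,\mu)$ lies on a chord of $p$ with endpoints $\lambda<1<\Lambda$. If $\lambda<0$, then $L^{**}(s_0,\sigma v_0)$ coincides with this chord on $[\lambda,\Lambda]$, and $p(0)=L^{**}(s_0,0)$, so we may replace $\lambda$ by $0$. In either case (4) holds, a contradiction. Hence $p^{**}(1)>\mu$, and a supporting line of $p^{**}$ at $1$, extended affinely to $\mathbb R^n$, gives (7).

Put $4\delta:=\psi(v_0)-\mu$. Choose a convex combination $v_0=\sum\alpha_iv_i$ with $\sum\alpha_iL(s_0,v_i)<\mu+\delta$, and $C>0$ with $L(s,v)\ge\psi(v)-C$ everywhere. On $[a,a+\varepsilon]$ let $x_0(t):=s_0+(t-a)v_0$, let $\Gamma$ be its image, and let $\omega_-,\omega_+$ be the minimum and maximum of $\omega$. By continuity and superlinearity, for small $\varepsilon$ we have $(\mu+\delta)\omega_+\le(\mu+2\delta)\omega_-$ and

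$$\sum\alpha_iL(s,v_i)\le\mu+\delta,\qquad L(s,v)\ge\psi(v)-\delta\qquad\forall\,s\in\Gamma,\ v\in\mathbb Rv_0.\tag{8}$$

Let $I(z):=\int_a^{a+\varepsilon}\omega\,L(z,z')\,dt$ for $W^{1,1}$ arcs with the endpoints of $x_0$, and $I:=\infty$ for all other continuous arcs. Let $F$ be the lsc envelope of $I$ for uniform convergence. Its sublevel sets are compact, by superlinearity and the Arzelà–Ascoli theorem. Periodic zigzags which use each velocity $v_i$ for a fraction $\alpha_i$ of the period converge to $x_0$ as the period $\varepsilon/j$ tends to $0$. Hence, by (8),

$$F(x_0)\le\varepsilon(\mu+\delta)\,\omega_+.$$

Take $g$ from Proposition 3 with $\eta:=\varepsilon\delta\omega_-/(2C)$, and suppose that $z$ minimizes $I+\int\omega g$. The last term is continuous for uniform convergence, so $I+\int\omega g$ and $F+\int\omega g$ have the same infimum, and $z$ minimizes both. It follows that $|\{z\notin\Gamma\}|\le\varepsilon\delta/(2C)$ and $I(z)\le F(x_0)$. The latter gives

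$$\int_a^{a+\varepsilon}L(z,z')\,dt\le\varepsilon(\mu+2\delta).$$

On the other hand, $z'\in\mathbb Rv_0$ a.e. on $\{z\in\Gamma\}$, because the component of $z-s_0$ orthogonal to $\mathbb Rv_0$ vanishes there. By (8),

$$\int_a^{a+\varepsilon}L(z,z')\,dt\ge\varepsilon\psi(v_0)-\varepsilon\delta-C\,|\{z\notin\Gamma\}|\ge\varepsilon\big(\mu+\tfrac52\delta\big),$$

a contradiction. □

## 3 Basic Hypotheses and auxiliary results

We return to $(\mathcal{OCP})$, with $L$ given by (3). The sets $U(s)\subset\mathbb R^m$ may be empty. Our Basic Hypotheses are:

**(BH1)** $gph(U):=\{(s,u):s\in\Omega,\ u\in U(s)\}$ is a Borel set;

**(BH2)** $f:gph(U)\to\mathbb R^n$ and $f_0:gph(U)\to[0,\infty)$ are Borel functions;

**(BH3)** $\omega\in C^1([a,b])$ and $\omega>0$.

They are in force throughout this section. We write

$$\kappa:=\omega'/\omega,\qquad W(t):=\int_a^t\omega.$$

Thus $\omega$ is *exponential* (possibly constant) when $\kappa$ is constant, and *log-concave* when $\kappa$ is nonincreasing. For log-concave weights we shall use the Rest Hypothesis:

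**(RH)** $L^{**}(s,0)\le L^{**}(s,v)$ for all $(s,v)$.

It holds, for instance, if $L(s,0)\le L(s,v)$ for all $(s,v)$.

**Definition 5** *Condition (AC) holds at $(s,v)$ if $L^{**}(s,v)=\infty$, or if $s\in\Omega$ and one of the following is true:*

*(i) some $u\in U(s)$ satisfies $f(s,u)=v$ and $f_0(s,u)=L^{**}(s,v)$;*

*(ii) there are $0\le\lambda<1<\Lambda$ and $u_1,u_2\in U(s)$ such that, with $\alpha$ as in (4),*

$$f(s,u_1)=\lambda v,\quad f(s,u_2)=\Lambda v,\quad L^{**}(s,v)=(1-\alpha)f_0(s,u_1)+\alpha f_0(s,u_2).$$

*It holds along an arc $x$ if it holds at $(x(t),x'(t))$ for a.e. $t$.*

In other words, $L$ is almost convex at $(s,v)$ and the relevant infima in (3) are attained.

We use two facts from [12, Ths. 21.10 and 18.1]. Analytic sets, in particular projections of Borel sets, are Lebesgue measurable. A Borel subset of $\mathbb R\times\mathbb R^d$ has a Lebesgue measurable selection over its projection on $\mathbb R$.

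**Proposition 6** *For every $x\in\mathcal X$ the function $L^{**}(x(\cdot),x'(\cdot))$ is measurable. Suppose $I_c(x)<\infty$ and (AC) holds along $x$. Then there are a Borel set $N\subset(a,b)$ of full measure and Borel functions $\ell,c_0,\lambda,\Lambda,u_1,u_2$ such that, at every point of $N$, we have $\ell=L^{**}(x,x')<\infty$, $u_1,u_2\in U(x)$, either $\lambda=\Lambda=1$ or $0\le\lambda<1<\Lambda$, and*

$$\begin{aligned}f(x,u_1)&=\lambda x',&f_0(x,u_1)&=c_0+(\ell-c_0)\lambda,\\ f(x,u_2)&=\Lambda x',&f_0(x,u_2)&=c_0+(\ell-c_0)\Lambda.\end{aligned}\tag{9}$$

**Proof:** For $k\in\mathbb N$ put

$$L_k(s,v):=\inf\Big\{\sum\alpha_if_0(s,u_i)+k\Big|v-\sum\alpha_if(s,u_i)\Big|\Big\},$$

the infimum being over finite convex combinations with $(s,u_i)\in gph(U)$. If there are none, then $L_k(s,\cdot)=L^{**}(s,\cdot)\equiv\infty$. Otherwise $L_k(s,\cdot)$ is a finite convex minorant of $L(s,\cdot)$, and it lies above each affine minorant whose slope has norm at most $k$. Hence $L^{**}=\sup_kL_k$. The strict sublevel sets of $L_k$ are analytic, and so are their preimages under a Borel version of $(x,x')$. This proves measurability.

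Choose a Borel set of full measure on which $x'$ and $\ell:=L^{**}(x,x')$ are finite and Borel, and (AC) holds. Consider the tuples $(r,c_0,\lambda,\Lambda,u_1,u_2)$, with $r$ in this set, which satisfy the stated conditions. They form a Borel set whose section at each such $r$ is nonempty. In case (i) take $\lambda=\Lambda=1$. In case (ii) the points $(\lambda,f_0(x,u_1))$, $(1,\ell)$ and $(\Lambda,f_0(x,u_2))$ lie on a line, and $c_0$ is its value at $0$. Take a measurable selection and discard a null set to make it Borel. □

For the rest of this section, fix $x$ and these functions. Put $\lambda=\Lambda=1$ off $N$, and

$$E:=\{\lambda<1\},\qquad E_0:=\{\lambda=0\}.$$

**Proposition 7** *Let $P\subset E\setminus E_0$ be Borel, and set $\theta:=1/\lambda$ on $P$ and $\theta:=1/\Lambda$ elsewhere. Let $r_j\in E_0$ be finitely many distinct points, possibly none, and let $d_j>0$ satisfy*

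$$\int_a^b\theta\,dr+\sum_jd_j=b-a.\tag{10}$$

*Define*

$$T(r):=a+\int_a^r\theta+\sum_{r_j<r}d_j,\qquad S(t):=\sup\{r:T(r)\le t\}.$$

*Then $S$ is nondecreasing and absolutely continuous from $[a,b]$ onto itself. There is a control $u$ for which $(x\circ S,u)$ is admissible and*

$$J(x\circ S,u)=\int_a^b\omega(T(r))\,[\ell+c_0(\theta-1)]\,dr+\sum_jc_0(r_j)\int_{T(r_j)}^{T(r_j)+d_j}\omega\,dt.\tag{11}$$

*Moreover $\ell+c_0(\theta-1)\ge0$ on $N$, and $c_0\ge0$ on $E_0$.*

**Proof:** On each interval cut out by the points $r_j$, the map $T$ is absolutely continuous with $T'=\theta>0$ a.e. Its inverse $S$ is therefore absolutely continuous on the image, with $S'=1/\theta(S)$ a.e., and both maps preserve null sets there. On the stopping interval $[T(r_j),T(r_j)+d_j]$ we have $S\equiv r_j$. Since $S$ is monotone and absolutely continuous, $x\circ S\in\mathcal X$.

Let $w:=u_1$ on $P$ and $w:=u_2$ elsewhere. Put $u:=u_1(r_j)$ on the $j$-th stopping interval and $u:=w\circ S$ elsewhere. By (9) and the chain rule, (2) holds. Also by (9),

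$$\theta\,f_0(x,w)=\ell+c_0(\theta-1)\ \text{ on }N,\qquad f_0(x,u_1)=c_0\ \text{ on }E_0.$$

This gives the sign assertions, and the substitution $t=T(r)$ gives (11). □

The next result needs neither optimality of $x$ nor any further condition on $\omega$.

**Proposition 8** *The infimum of $J$ over the admissible pairs is at most $I_c(x)$.*

**Proof:** Fix $\varepsilon>0$ and divide $[a,b]$ into finitely many intervals $\Delta$ on which $\sup\omega\le(1+\varepsilon)\inf\omega$. We define $\theta$ on each $\Delta$, noting that $\theta=1$ off $E$.

On $\Delta\cap E_0$ take $\theta=1/\Lambda$, and let $d:=\int_{\Delta\cap E_0}(1-\theta)$. Here $0\le c_0(1-\theta)\le\ell$. If $d>0$, place a stop of length $d$ at a point $r_\Delta\in E_0$, interior to $\Delta$, such that

$$d\,c_0(r_\Delta)\le\int_{\Delta\cap E_0}c_0(1-\theta)\,dr.$$

Such a point exists because a function cannot exceed its mean almost everywhere.

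Split $\Delta\cap(E\setminus E_0)$ into countably many Borel sets $Z$ on which $1/\lambda$ is bounded and $c_0$ oscillates by at most $\varepsilon$. Take $\theta=1/\lambda$ on $Z\cap[a,\rho]$ and $\theta=1/\Lambda$ on the rest of $Z$. By the intermediate value theorem, $\rho=\rho(Z)$ can be chosen so that $\int_Z(\theta-1)=0$. Then

$$\int_Zc_0(\theta-1)\le\varepsilon\int_Z|\theta-1|\le2\varepsilon|Z|.$$

The total time assigned to $\Delta$ is $|\Delta|$, so (10) holds and $T$ fixes the endpoints of $\Delta$. Without the weight, the contribution of $\Delta$ to (11) is at most $\int_\Delta(\ell+2\varepsilon)$. Since the integrands are nonnegative,

$$J(x\circ S,u)\le(1+\varepsilon)\int_a^b\omega\,(\ell+2\varepsilon)\,dr.$$

Let $\varepsilon\to0$. □

**Proposition 9** *Suppose that $x$ is a relaxed solution and $|E|>0$. Then there is an absolutely continuous $c:[a,b]\to\mathbb R$ such that*

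$$c=c_0\ \text{ a.e. on }E,\qquad c'=\kappa\,(\ell-c)\ \text{ a.e. on }[a,b].\tag{12}$$

*If (RH) holds, then $c\le\ell$ a.e. on $[a,b]$.*

**Proof:** The sets

$$E^k:=\{\lambda\le1-\tfrac1k,\ \Lambda\ge1+\tfrac1k,\ |c_0|\le k\}$$

increase to $E$. Fix $k$ with $|E^k|>0$. Let $H$ be empty or, if (RH) holds, any Borel subset of $N$ on which $\ell$ is bounded. Let $\varphi$ be a bounded Borel function with zero integral, which vanishes off $E^k\cup H$ and is nonnegative on $H$.

For small $\varepsilon>0$, the map $T_\varepsilon(r):=r+\varepsilon\int_a^r\varphi$ is a bi-Lipschitz bijection of $[a,b]$. Hence $x_\varepsilon:=x\circ T_\varepsilon^{-1}\in\mathcal X$, and

$$I_c(x_\varepsilon)=\int_a^b\omega(T_\varepsilon)\,(1+\varepsilon\varphi)\,L^{**}\Big(x,\frac{x'}{1+\varepsilon\varphi}\Big)\,dr.$$

By (9) and convexity, $L^{**}(x,\sigma x')\le c_0+(\ell-c_0)\sigma$ for $\sigma\in[\lambda,\Lambda]$. Under (RH), also $L^{**}(x,\sigma x')\le\ell$ for $\sigma\in[0,1]$. Put $\zeta:=\ell$ on $H$ and $\zeta:=c_0$ elsewhere. For small $\varepsilon>0$ we obtain

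$$\int_a^b\omega\,\ell\,dr\le I_c(x_\varepsilon)\le\int_a^b\omega(T_\varepsilon)\,(\ell+\varepsilon\varphi\zeta)\,dr.$$

Since $\ell$ is integrable and $\varphi\zeta$ is bounded, we may differentiate the last integral at $\varepsilon=0$. With Fubini's theorem this gives

$$\int_a^b\varphi(r)\Big[\omega(r)\zeta(r)+\int_r^b\omega'\ell\Big]dr\ge0.\tag{13}$$

Take $H=\emptyset$ and use both $\varphi$ and $-\varphi$. Then $\omega c_0+\int_r^b\omega'\ell$ is a.e. constant on $E^k$. As these sets increase, it equals a single constant $C$ a.e. on $E$. Define $c$ by

$$\omega(r)c(r):=C-\int_r^b\omega'\ell.$$

Then (12) holds, and (13) becomes $\int_a^b\varphi\,\omega\,(\zeta-c)\ge0$.

Assume (RH), and suppose $\{\ell<c\}$ has positive measure. Choose a Borel set $H\subset N\cap\{\ell<c\}$ with $0<|H|<|E^k|$, noting that $\ell$ is bounded on it. Take $\varphi:=1/|H|$ on $H$ and $\varphi:=-1/|E^k\setminus H|$ on $E^k\setminus H$. We get $\int_H\omega(\ell-c)\ge0$, a contradiction. □

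## 4 Main results

The Weight Hypothesis is:

**(WH)** either $\omega$ is exponential, or $\omega$ is log-concave and (RH) holds.

**Theorem 10** *Assume (BH1)–(BH3) and (WH). Let $x$ be a relaxed solution along which (AC) holds. Then there is a true solution $(\overline x,\overline u)$, and $J(\overline x,\overline u)=I_c(x)$.*

*One can take $\overline x=x\circ S$, where $S$ is an absolutely continuous nondecreasing map of $[a,b]$ onto itself with at most one maximal interval of constancy.*

**Proof:** Use the notation of section 3. Every admissible pair costs at least $I_c(x)$, so it suffices to find one which costs at most $I_c(x)$. If $|E|=0$, take $(x,u_1)$. Assume now $|E|>0$, take $c$ from Proposition 9, and put $\beta:=\ell-c\in L^1$.

We choose the data of Proposition 7 as follows.

If $|E_0|>0$, take $P=\emptyset$. Place one stop, of length $d_1:=\int_a^b(1-1/\Lambda)$, at a point $r_1\in E_0$ where $c_0(r_1)=c(r_1)$. Then (10) holds.

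If $|E_0|=0$, use no stop. The choice $P=\emptyset$ gives $\int\theta<b-a$. The choice $P=P_k:=\{r\in E:\lambda(r)\ge1/k\}$ gives a finite value of $\int\theta$, which increases to $\int_a^b1/\lambda>b-a$ as $k\to\infty$. Fix $k$ for which this value exceeds $b-a$. By the intermediate value theorem, (10) holds with $P=P_k\cap[a,\rho]$ for some $\rho$.

Let $(\overline x,\overline u)$ be the resulting pair. Since $\theta=1$ off $E$, we have $c_0(\theta-1)=c(\theta-1)$ a.e. The bracket in (11) is thus $\beta+c\theta$, and (11) becomes

$$J(\overline x,\overline u)=\int_a^b\omega(T(r))\,\beta(r)\,dr+\int_a^b\omega(t)\,c(S(t))\,dt.$$

By (12), $c(S(t))=c(b)-\int_{S(t)}^b\kappa\beta\,dr$. Moreover $S(t)<r$ if and only if $t<T(r)$. Fubini's theorem gives

$$J(\overline x,\overline u)=c(b)W(b)+\int_a^b\beta(r)\,\big[\omega(T(r))-\kappa(r)W(T(r))\big]\,dr.$$

The same computation, with $T$ and $S$ replaced by the identity, applies to $I_c(x)=\int\omega\beta+\int\omega c$. Subtracting, and using $\omega'=\kappa\omega$, we find

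$$J(\overline x,\overline u)-I_c(x)=\int_a^b\beta(r)\left(\int_r^{T(r)}\omega(\tau)\,[\kappa(\tau)-\kappa(r)]\,d\tau\right)dr.\tag{14}$$

If $\kappa$ is constant, the inner integral vanishes. If $\kappa$ is nonincreasing, the inner integral is nonpositive, whether $T(r)\ge r$ or $T(r)<r$, and (RH) gives $\beta\ge0$ a.e. by Proposition 9. In both cases $J(\overline x,\overline u)\le I_c(x)$. □

**Theorem 11** *Assume (BH1)–(BH3), and let (AC) hold at every point. Then $\inf J=\inf_{\mathcal X}I_c$.*

*If (WH) also holds, a true solution exists if and only if a relaxed solution exists. In particular, under (WH), a true solution exists if $\Omega$ is closed, $L$ is lsc and superlinear, and some admissible pair has finite cost.*

**Proof:** The infima agree by Proposition 8 and the inequality $I_c(x)\le J(x,u)$. Hence the trajectory of a true solution is a relaxed solution. The converse is Theorem 10, and the last assertion follows from Proposition 2. □

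**Remark 12** Under the hypotheses of [3, Th. 9], our Basic Hypotheses and (WH) hold with $\omega\equiv1$, and (AC) holds everywhere by [3, Props. 7 and 8]. The first part of the proof of that theorem, which does not use lower semicontinuity of $L(\cdot,0)$, shows that a relaxed solution in the sense of [3] gives one in ours. So Theorem 10 contains [3, Th. 9]. It also shows that the closedness of $D_0=epi\,L(\cdot,0)$ assumed there, and its substitute in [3, Th. 11], can be deleted.

Our construction preserves endpoints, so it can be applied on consecutive subintervals and the results concatenated. Theorem 10 therefore extends to an infinite horizon, for a locally absolutely continuous relaxed solution of finite cost.

We turn to the converse. Given $L$ and $\omega$, consider the problems

$$\min\ \int_{a'}^{b'}\omega(t)\,\big[L(x,x')+g(x)+\langle q,x'\rangle\big]\,dt\tag{15}$$

over the $W^{1,1}$ arcs in $\Omega$ with $x(a')=A$ and $x(b')=B$. The data are arbitrary subject to the following: $a\le a'<b'\le b$, $\Omega$ is closed and convex, $A,B\in\Omega$, $g:\mathbb R^n\to[0,\infty)$ is continuous, and $q\in\mathbb R^n$.

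**Theorem 13** *Let $L:\mathbb R^n\times\mathbb R^n\to[0,\infty)$ be continuous and superlinear, and let $\omega\in C^2([a,b])$ be positive.*

*(a) All problems (15) have a minimizer if and only if either $L(s,\cdot)$ is convex for every $s$, or $L$ is almost convex and $\omega$ is exponential.*

*(b) Assume (RH). All problems (15) with $q=0$ have a minimizer if and only if either $L(s,\cdot)$ is convex for every $s$, or $L$ is almost convex and $\omega$ is log-concave.*

**Proof:** *Sufficiency.* After adding a constant, the bracket in (15) is a nonnegative, continuous, superlinear cost $f_0$ for the dynamics $x'=u\in\mathbb R^n$. The affine arc from $A$ to $B$ has finite cost. The added terms are affine in the velocity, so they preserve convexity and almost convexity. They preserve (RH) when $q=0$. Apply Proposition 2 in the convex case and Theorem 11 otherwise.

*Necessity.* By Proposition 4, $L$ must be almost convex. Suppose it is not convex in the velocity, so that $L^{**}(s_0,v_0)<L(s_0,v_0)$ at some point, necessarily with $v_0\ne0$. Suppose also that $\omega$ fails the stated condition. Then on some interval $[t_0,t_1]$ the derivative $\kappa'$ has a constant nonzero sign, which is positive in case (b). We construct a problem (15) without a minimizer.

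Let $\gamma(r):=s_0+rv_0$. Choose $0<\varepsilon\le t_1-t_0$ such that $L^{**}(\gamma(r),v_0)<L(\gamma(r),v_0)$ on $[0,\varepsilon]$, and put

$$M(r,\sigma):=L^{**}(\gamma(r),\sigma v_0)+\sigma\langle q,v_0\rangle.$$

This function is continuous, and convex in $\sigma$. By almost convexity it is affine in $\sigma$ near $1$, with some slope $\beta_0(r)$. These slopes are bounded, and any limit of $\beta_0(r_j)$ with $r_j\to r$ is a subgradient of $M(r,\cdot)$ at $1$. So $\beta_0$ is continuous.

In case (a), choose $q$ so that $\beta_0$ has strictly the sign of $\kappa'$ throughout $[0,\varepsilon]$, and let $K:=[0,\varepsilon]$. In case (b), we have $q=0$ and $\beta_0\ge0$ by (RH), and we let $K\subset[0,\varepsilon]$ be compact, nowhere dense and of positive measure. In both cases

$$\beta:=\beta_0+\operatorname{dist}(\cdot,K)$$

is continuous and has strictly the sign of $\kappa'$ on a dense open subset of $[0,\varepsilon]$.

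Put

$$M^*(r):=\max_{\sigma\in\mathbb R}\,\{\beta(r)\sigma-M(r,\sigma)\}.$$

By superlinearity the maximizers stay in a bounded set. Hence $M^*$ is continuous and the largest maximizer is upper semicontinuous in $r$. It is at least $1$, because $\beta\ge\beta_0$. Let $\sigma(r)$ be the largest maximizer off $K$, and let $\sigma(r):=1$ on $K$, where $1$ is a maximizer.

Define the bi-Lipschitz map $T(r):=t_0+\int_0^r1/\sigma$, which takes values in $[t_0,t_1]$, and its inverse $S$. Put

$$\Pi(r):=\int_0^r\beta,\qquad c(r):=C+\int_0^r\kappa(T(\rho))\,\beta(\rho)\,d\rho.$$

Take $\Omega:=\gamma([0,\varepsilon])$, $[a',b']:=[t_0,T(\varepsilon)]$, $A:=\gamma(0)$, $B:=\gamma(\varepsilon)$ and

$$g(\gamma(r)):=c(r)+M^*(r).$$

Here $C$ is large enough to make $g\ge0$, and $g$ is extended to $\mathbb R^n$ by projection onto $\Omega$.

Every competing arc has the form $\gamma(r(t))$ with $r\in W^{1,1}$. Its relaxed cost satisfies

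$$\begin{aligned}\int_{a'}^{b'}\omega\,[M(r,r')+M^*(r)+c(r)]\,dt&\ge\int_{a'}^{b'}\omega\,[\beta(r)r'+c(r)]\,dt\\&=\omega(b')\Pi(\varepsilon)+\int_{a'}^{b'}\omega(t)\,[c(r(t))-\kappa(t)\Pi(r(t))]\,dt,\end{aligned}$$

with equality for $r=S$. For fixed $t$, the function $\rho\mapsto c(\rho)-\kappa(t)\Pi(\rho)$ has the continuous derivative

$$\beta(\rho)\,[\kappa(T(\rho))-\kappa(t)].$$

On a dense open set this has strictly the sign of $\rho-S(t)$, so $S(t)$ is the only minimum point. Therefore $\gamma\circ S$ is the unique relaxed solution.

By the equality of infima in Theorem 11, a minimizer of (15) would have to be $\gamma\circ S$, with equal true and relaxed costs. But $(\gamma\circ S)'=v_0$ a.e. on $T(K)$, which has positive measure, and $L^{**}<L$ there. So (15) has no minimizer. □

## 5 Examples of application

**Example 14** $(n=2,\ m=2)$ A vehicle is either parked, or moves with speed at least $1$ and pays a fixed charge for running its engine. Let

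- $\Omega\subset\mathbb R^2$ be closed, and $U(s)\equiv(\{0\}\cup[1,\infty))\times[0,2\pi]$;
- $f(s,u):=u_1(\cos u_2,\sin u_2)$, where $u=(u_1,u_2)$;
- $f_0(s,u):=g(s)$ if $u_1=0$, and $f_0(s,u):=g(s)+4+u_1^2$ if $u_1\ge1$, where $g:\Omega\to[0,\infty)$ is lsc.

Then $L$ is lsc and superlinear, and for $s\in\Omega$

$$L^{**}(s,v)=\begin{cases}g(s)+4|v|,&|v|\le2,\\ g(s)+4+|v|^2,&|v|\ge2.\end{cases}$$

Condition (AC) holds everywhere, with $\lambda=0$ and $\Lambda=2/|v|$ when $0<|v|<2$. Hypothesis (RH) holds too. By Theorem 11, if some admissible pair has finite cost, then a true solution exists for every positive log-concave $C^1$ weight. Examples are $e^{-\rho t}$, $e^{-t^2}$ and $\exp(-\rho t-e^t)$.

**Example 15** $(n=2,\ m=2)$ In Example 14 take $[a,b]=[0,1]$, $\Omega=[0,1]\times\mathbb R$, $A=(0,0)$, $B=(1,0)$ and

$$g(s):=4\ln\frac2{1+s_1}+s_2^2.$$

A true solution exists for every exponential discount. Now take the hyperbolic discount $\omega(t)=1/(1+t)$. Since $L^{**}(s,v)\ge g(s)+4v_1$, integration by parts gives

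$$I_c(x)\ge2+\int_0^1\omega(t)\Big[g(x(t))+\frac{4x_1(t)}{1+t}\Big]dt,$$

with equality for $x(t)=(t,0)$. For each $t$, the bracket is minimal on $\Omega$ only at the point $(t,0)$. This arc is therefore the unique relaxed solution. Along it $L=g+5>g+4=L^{**}$. By the equality of infima in Theorem 11, there is no true solution.
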